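# The Size of Near-Optimal Goal Representations in Noisy, Recoverable Environments: Constant, Linear or Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much information a goal must carry in goal-conditioned hierarchical reinforcement learning. A higher-level policy sends a goal every $c$ steps, and a single lower-level policy must support near-optimal behavior for every bounded state–action reward. We consider an arbitrary class of finite environments that are uniformly *noisy* (every action can produce every possible transition) and *recoverable* (every transition can be made or undone in bounded expected time). For small fixed sub-optimality, the number of bits per goal, in the worst case over the class and the discount factor, has only three possible growth rates: $O(1)$, $\Theta(c)$ and $e^{\Theta(c)}$. These occur exactly when the number of states reachable in $r$ steps is bounded, grows subexponentially, or grows exponentially. In the last case we identify the exponent, as the sub-optimality tends to zero, with an entropy of the dynamics. Under polynomial growth, a random state–action representation of dimension $O(c\log c)$ with a squared-distance reward is near-optimal, whatever the size of the environment.

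## 1 Introduction

In a goal-conditioned hierarchy, the higher level knows the task and the lower level knows how to move. Everything that passes between them must fit in a goal (Dayan & Hinton, 1993; Vezhnevets et al., 2017). Nachum, Gu, Lee & Levine (2019) proposed to judge a goal representation by its *sub-optimality*, the return lost by acting only through goals. They bounded this loss for all rewards at once, provided that a dynamics model built on the representation is uniformly accurate. Their result does not say when a concise near-optimal representation exists, or how concise it can be.

In a deterministic environment the answer is simple: a goal can list the next $c$ actions. Noise changes the problem. The higher level no longer knows which states the lower level will meet, and an arbitrary task may call for a different action in each. The obvious remedy is to send an action for every state reachable in $c$ steps. This costs order $c^k$ bits on a $k$-dimensional grid and exponentially many on a tree. One might expect the true cost to take every value in between as the geometry varies.

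We show that it does not, for finite environments that are uniformly noisy and recoverable. Fix a small sub-optimality, and consider the worst case over a class of such environments, over discount factors, and over bounded state–action rewards.

- If the reachable volume is unbounded but grows subexponentially, then $\Theta(c)$ bits per goal are necessary and sufficient. Up to a constant factor, a closed-loop skill is as cheap to specify as an action sequence.
- If the volume grows exponentially, then exponentially many bits are necessary. This holds for *every* such class and *every* way of turning goals into behaviors.

We also determine the limiting exponent, and we show that the positive result survives, with an extra factor logarithmic in the reachable volume, when goals are points in a Euclidean representation space. The lower bound rests on a result about controlled random walks that may be of separate interest. Under our assumptions, exponential growth always lets some deterministic stationary policy turn noise into linearly growing uncertainty about the current state.

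Our results concern what a hierarchy can express. We do not bound the number of samples needed to train it.

## 2 Framework

An *environment* is a triple $\mathcal M=(S,A,P)$ with finitely many mutually reachable states and $2\le|A|<\infty$. A *task* is a reward $R:S\times A\to[-1,1]$. The discount factor is $\gamma\in(0,1)$, and $H=(1-\gamma)^{-1}$. Logarithms are natural unless marked, and $\mathrm{Ent}$ denotes Shannon entropy.

Write $s\to s'$ if $P(s'|s,a)>0$ for some $a$. Let $\delta(s,s')$ be the least expected time in which a policy can reach $s'$ from $s$. Fix $\kappa\in(0,1/2]$ and an integer $L\ge1$. We assume throughout:

- **Noise.** If $s\to s'$, then $P(s'|s,a)\ge\kappa$ for every $a$.
- **Recoverability.** If $s\to s'$, then $\delta(s,s')\le L$ and $\delta(s',s)\le L$.

Navigation on any bounded-degree graph with a little action noise satisfies both (Section 7). Each state has at most $\Delta=\lfloor1/\kappa\rfloor$ successors.

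A *class* $\mathcal C$ is any nonempty set of such environments with common $A,\kappa,L$. Let $\mathrm{dist}$ be the directed graph distance for $\to$, and let $B(s,r)=\{x:\mathrm{dist}(s,x)\le r\}$. The *volume* and *growth rate* of $\mathcal C$ are
$$N(r)=\max_{\mathcal M\in\mathcal C,\;s\in S}|B(s,r)|,\qquad \alpha=\lim_{r\to\infty}\frac{\log N(r)}{r}.$$
Since $N$ is submultiplicative, the limit exists and $N(r)\ge e^{\alpha r}$. The growth is *bounded* if $N$ is bounded, *subexponential* if $N$ is unbounded and $\alpha=0$, and *exponential* if $\alpha>0$.

As in Nachum et al. (2019), the lower level is a map $\Psi:S\times G\to\Pi$. Here $G$ is the goal space and $\Pi$ is the set of all $c$-step policies, which may be randomized and history-dependent. At times $t=0,c,2c,\dots$ the higher level picks $g_t\in G$, and $\Psi(s_t,g_t)$ acts for $c$ steps. We call $\Psi$ an *interface*. It may depend on $\mathcal M$, $c$ and $\gamma$, but not on the task.

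## 3 Sub-Optimality and Goal Length

Let $V_R^*$ be the optimal value function for $R$, and let $V_R^\Psi$ be the best value that a higher-level policy can obtain through $\Psi$. Define
$$\mathrm{SubOpt}(\Psi)=\sup_R\,\max_{s\in S}\;(1-\gamma)\big(V_R^*(s)-V_R^\Psi(s)\big).$$
This is the measure of Nachum et al. (2019), normalized per step and maximized over tasks.

Let $b(c,\gamma,\epsilon)$ be the least integer $b\ge0$ such that every $\mathcal M\in\mathcal C$ has an interface with $|G|\le2^b$ and $\mathrm{SubOpt}(\Psi)\le\epsilon$. The *goal length* of the class is
$$b(c,\epsilon)=\sup_\gamma\, b(c,\gamma,\epsilon).$$
Nothing is assumed about how $\Psi$ is obtained. A lower bound on $b$ therefore applies to every representation and every low-level objective, once goals are stored with finite precision. Section 5 treats real-valued goals.

## 4 Volume Growth Determines Goal Length

Our main result is the following.

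**Theorem 1.** *For every class of noisy, recoverable environments there is $\epsilon_0>0$ such that, for each fixed $\epsilon\in(0,\epsilon_0]$ and as $c\to\infty$,*
$$b(c,\epsilon)=\begin{cases}O(1)&\text{if the growth is bounded,}\\ \Theta(c)&\text{if the growth is subexponential,}\\ e^{\Theta(c)}&\text{if the growth is exponential.}\end{cases}$$

*Proof.* In the first case $|S|$ is bounded, so a goal can list an optimal policy. The second case follows from Theorems 2 and 3(a) below. The third follows from Theorems 3(b,c) and 4. All remaining proofs are in the appendices. ∎

### 4.1 Slow Growth Leads to Short Goals

**Theorem 2.** *Let $\epsilon\in(0,1]$, and suppose that an integer $w\ge1$ satisfies $\frac1w\log N(w)\le\epsilon^2/(512L^4)$. Put*
$$m=\left\lfloor\frac{2N(w)}{w}\,c\right\rfloor+N\big(w\lceil\log_2(16L/\epsilon)\rceil\big).\tag{1}$$
*Then $b(c,\epsilon)\le m\,(\Delta+\lceil\log_2|A|\rceil)$ for every $c$.*

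If $\alpha=0$, such a $w$ exists for every $\epsilon$ and does not depend on $c$.

To see why the theorem holds, run an optimal policy for $w$ steps. Some endpoint has probability at least $1/N(w)$. The agent can be sure of arriving there by undoing about $\sqrt{w\log N(w)}$ unlucky transitions, which is a small fraction of $w$. Repeating this confines the agent to a tube whose width does not grow with $c$. The goal only has to describe the tube and the actions inside it.

### 4.2 Lower Bounds and the Entropy of the Dynamics

Let $h_n$ be the supremum of $\mathrm{Ent}(s_n)$ over environments in $\mathcal C$, initial states, and *deterministic stationary* policies. The Markov property gives $h_{n+n'}\le h_n+h_{n'}$. Hence
$$h=\lim_{n\to\infty}h_n/n$$
exists, and $h_n\ge hn$. This is the fastest rate at which the environment's own noise can accumulate in the state.

**Theorem 3.**

*(a) If the growth is subexponential, there are $\epsilon_0,C>0$, depending only on $\kappa,L,|A|$, such that $b(c,\gamma,\epsilon_0)\ge c/C$ for all large $c$ when $H=8Lc$.*

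*(b) If $0<\beta<h$, there are $\epsilon_\beta,K>0$ such that $b(c,\gamma,\epsilon_\beta)\ge e^{\beta c}$ for all large $c$ and all $\gamma$ with $Kc\le H\le e^{\beta c/2}$.*

*(c) If $\beta>h$ and $\epsilon>0$, then $b(c,\epsilon)\le e^{\beta c}$ for all large $c$.*

Thus, when $h>0$, the exponential rate of $b(c,\epsilon)$ tends to $h$ as $\epsilon\to0$.

The hard tasks have two parts. The first forces every good policy to spread over many states. The second places rare, large penalties on random state–action pairs. A flat policy avoids the penalties cheaply, but a short goal cannot say where they are.

It remains to connect $h$ with geometry.

**Theorem 4.** *For every class of noisy, recoverable environments, $h>0$ if and only if $\alpha>0$.*

The analogue for uncontrolled walks is false. Simple random walk on the lamplighter group over $\mathbb Z$ has zero asymptotic entropy despite exponential growth (Kaimanovich & Vershik, 1983). With control, it is easy to spread out by choosing a random destination, but that randomness comes from the policy and a higher level could fix it in advance. The proof must remove the policy's randomness while keeping a constant fraction of the entropy. We do this by sampling deterministic policies with determinantal weights.

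**Remark.** Our upper bounds include the state-only rewards considered by Nachum et al. (2019). Our lower bounds use state–action rewards, which become state-only if the previous state and action are appended to the state. A state has at most $N(L)$ predecessors. So an interface for the enlarged environment gives one for the original with $O(1)$ more bits and at most $1/\gamma$ times the sub-optimality.

## 5 Goals as Points in a Representation Space

In practice a goal is a vector, and the lower level is rewarded for staying close to it. For a representation $f:S\times A\to\mathbb R^d$ and $G=\mathbb R^d$, let
$$\Psi_f(s_t,g)=\arg\max_{\pi\in\Pi}\;\mathbb E_\pi\sum_{k=0}^{c-1}-\gamma^k\,\|f(s_{t+k},a_{t+k})-g\|^2.\tag{2}$$
The maximizer is chosen by backward induction, with ties broken by a fixed order on $A$. This is the usual goal-conditioned objective, except that $f$ also sees the action.

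**Theorem 5.**

*(a) Under the hypothesis of Theorem 2, for every $\mathcal M\in\mathcal C$ and every $c$ there is $f:S\times A\to\{\pm1\}^d$ with*
$$d\le C\,m\,\log\big(e|A|\,N((L+1)c)\big)$$
*such that $\mathrm{SubOpt}(\Psi_f)\le3\epsilon$ for all $\gamma$. Here $C$ is an absolute constant and $m$ is given by (1).*

*(b) If $0<\beta<h$, there are $\epsilon_\beta,K>0$ with the following property. For all large $c$ and $Kc\le H\le e^{\beta c/2}$, some $\mathcal M\in\mathcal C$ has no $f$ of dimension $d<e^{\beta c}$ with $\mathrm{SubOpt}(\Psi_f)\le\epsilon_\beta$.*

Under polynomial growth, part (a) gives $d=O(c\log c)$ for fixed $\epsilon$. The representation is obtained by giving nearby states distinct colors and assigning random signs to color–action pairs. It uses no transition probabilities. Part (b) shows that infinite precision does not rescue (2) under exponential growth.

## 6 Related Work

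The closest work is Nachum et al. (2019), from which we take the interface $\Psi$ and the sub-optimality criterion. Later work bounds the loss of particular designs, including adjacent subgoals (Zhang et al., 2021) and open-loop action chunks (Li et al., 2025). Hyeon et al. (2026) study which information a goal representation must preserve for action selection. Mutti et al. (2022) compress a policy space without reference to a reward and show that optimal compression is NP-hard. Zheng et al. (2026) show that low-rank forward–backward representations cannot predict optimal values for all rewards. To our knowledge, no earlier work determines how the size of the best task-independent interface scales with $c$.

Classical constructions of macro-actions discretize the values at the exits of a region (Hauskrecht et al., 1998; Parr, 1998; see also Wen et al., 2020). Their description length grows with the number of exits. Restricting a plan to a small envelope of states goes back to Dean et al. (1995), and Lemma 7 below gives a linear-size guarantee for such envelopes. Trees are a familiar source of exponential lower bounds in planning (Kearns et al., 2002). Our lower bound differs in that the environments are given and only the task is ours to choose.

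Several of our tools are borrowed. Forcing an event of probability $p$ with $O(\sqrt{w\log(1/p)})$ interventions is the coupling argument of Marton (1986). Online versions appear in Lichtenstein et al. (1989) and Etesami et al. (2020). Bounding value differences by travel times is standard (Jaksch et al., 2010), and Theorem 5(a) uses compressed sensing. The potential in Appendix B.4 is a discounted form of the Green metric, whose drift equals entropy on groups (Blachère et al., 2008). The proof of Theorem 4 draws on optimal stopping rules (Lovász & Winkler, 1995), the link between entropy and total variation (Benjamini et al., 2015), and the determinant formula for loop-erased walks (Lawler & Limic, 2010).

## 7 Examples

Take any family of finite connected graphs of degree at most $|A|$. At each vertex, let every action name a neighbor and let every neighbor be named. With probability $p\in(0,1/2)$, the chosen action is replaced by a uniformly random one. An agent can then reduce its distance to any target by at least $1-2p$ per step in expectation. Our assumptions hold with $\kappa=p/|A|$ and $L=\lceil(1-2p)^{-1}\rceil$.

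- **Mazes.** For subgraphs of $\mathbb Z^k$ we have $N(r)\le(2r+1)^k$. For fixed $k$ and $p$, Theorem 2 gives $\tilde O(c\,\epsilon^{-2(k-1)}+\epsilon^{-2k})$ bits, where $\tilde O$ hides logarithms of $1/\epsilon$. A full table of actions can need order $c^k$.
- **Corridors with switches.** If an agent can walk along arbitrarily long corridors and flip a switch in each cell, the growth is exponential. Goals must then be exponentially long for small $\epsilon$. The same holds for complete binary trees and for bounded-degree expanders.

When $p=0$, all these environments have lossless goals of $\lceil c\log_2|A|\rceil$ bits. In the second example, any positive noise level raises the cost from linear to exponential, at an accuracy that depends on $p$.

## 8 Conclusion

For finite, noisy, recoverable environments, concise goals that serve all tasks to arbitrary accuracy exist exactly when the reachable volume does not grow exponentially. In that case a constant number of bits per time step suffices. We have not determined the optimal dependence on $\epsilon$, nor the optimal real dimension in Theorem 5(a). Irreversible dynamics and skills of variable duration also remain open.

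## References

- R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.
- I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.
- S. Blachère, P. Haïssinsky, P. Mathieu. Asymptotic entropy and Green speed for random walks on countable groups. *Ann. Probab.*, 2008.
- E. Candès. The restricted isometry property and its implications for compressed sensing. *C. R. Math.*, 2008.
- P. Dayan, G. Hinton. Feudal reinforcement learning. *NIPS*, 1993.
- T. Dean, L. Kaelbling, J. Kirman, A. Nicholson. Planning under time constraints in stochastic domains. *Artif. Intell.*, 1995.
- O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. *SODA*, 2020.
- M. Hauskrecht, N. Meuleau, L. Kaelbling, T. Dean, C. Boutilier. Hierarchical solution of Markov decision processes using macro-actions. *UAI*, 1998.
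- J. Hyeon, W. Park, H. Ahn, T. Moon. Action-sufficient goal representations. arXiv:2601.22496, 2026.
- T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- V. Kaimanovich, A. Vershik. Random walks on discrete groups: Boundary and entropy. *Ann. Probab.*, 1983.
- M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.*, 2002.
- G. Lawler, V. Limic. *Random Walk: A Modern Introduction*. Cambridge, 2010.
- Q. Li, S. Park, S. Levine. Decoupled Q-chunking. arXiv:2512.10926, 2025.
- D. Lichtenstein, N. Linial, M. Saks. Some extremal problems arising from discrete control processes. *Combinatorica*, 1989.
- L. Lovász, P. Winkler. Efficient stopping rules for Markov chains. *STOC*, 1995.
- K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.
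- M. Mutti, S. Del Col, M. Restelli. Reward-free policy space compression for reinforcement learning. *AISTATS*, 2022.
- O. Nachum, S. Gu, H. Lee, S. Levine. Near-optimal representation learning for hierarchical reinforcement learning. *ICLR*, 2019.
- R. Parr. Flexible decomposition algorithms for weakly coupled Markov decision problems. *UAI*, 1998.
- A. Vezhnevets et al. FeUdal networks for hierarchical reinforcement learning. *ICML*, 2017.
- Z. Wen et al. On efficiency in hierarchical reinforcement learning. *NeurIPS*, 2020.
- T. Zhang et al. Adjacency constraint for efficient hierarchical reinforcement learning. arXiv:2111.00213, 2021.
- C. Zheng, R. K. Jayanth, B. Eysenbach. Can we really learn one representation to optimize all rewards? arXiv:2602.11399, 2026.

## A Proof of Theorem 2

We first fix notation used in all the appendices. The function $\delta$ satisfies the triangle inequality, so
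$$\mathrm{dist}\le\delta\le L\cdot\mathrm{dist},\qquad \mathrm{dist}(s',s)\le L\cdot\mathrm{dist}(s,s').$$
Given an initial state $o$, let $T$ be an independent time with $\Pr(T=t)=(1-\gamma)\gamma^t$. Let $\mu^\pi$ be the law of $(s_T,a_T)$ under a policy $\pi$, and write $\mu^\pi(x)$ for its state marginal. The normalized return is $J_R(\pi)=\langle\mu^\pi,R\rangle$, and its maximum is $J_R^*$.

**Lemma 6.** *Let $\pi^*$ be a deterministic stationary optimal policy for a task $R$. Every policy $\pi$ satisfies*
$$J_R^*-J_R(\pi)\le4L\,\mu^\pi\{(s,a):a\ne\pi^*(s)\}.$$

*Proof.* Suppose we travel from $s$ to $s'$ in a random time $\tau$ and then act optimally. Since $(1-\gamma^\tau)|V_R^*(s')|\le\tau$, this shows $V_R^*(s)\ge V_R^*(s')-2\delta(s,s')$. So $V_R^*$ changes by at most $2L$ along any transition. Hence the gap
$$V_R^*(s)-R(s,a)-\gamma\,\mathbb E[V_R^*(s')\mid s,a]$$
is at most $2+2L\le4L$. It vanishes when $a=\pi^*(s)$, and by telescoping its mean under $\mu^\pi$ is $J_R^*-J_R(\pi)$. ∎

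A *plan* at $s$ consists of a set $U\ni s$, each of whose states can be reached from $s$ by a path inside $U$, together with one action for each state of $U$. A step is *off-plan* unless its state is in $U$ and its action is the planned one. The *error* of a $c$-step policy started at $s$ is
$$\sum_{k<c}\gamma^k\Pr(\text{step }k\text{ is off-plan})\Big/\sum_{k<c}\gamma^k .$$

**Lemma 7.** *Let $w,m$ be as in Theorem 2 and let $\eta=\epsilon/(16L)$. For every deterministic stationary $\pi$ and every $s$, there is a plan at $s$ with at most $m$ states, whose actions agree with $\pi$, and for which some $c$-step policy has error at most $4\eta$.*

*Proof.* The hypothesis on $w$ says that $L\sqrt{2w\log N(w)}\le\eta w$.

*One leg.* Given $x$, choose $y=y(x)$ with $P_\pi^w(x,y)\ge1/N(w)$. Condition the $\pi$-chain $z_0=x,z_1,\dots,z_w$ on $z_w=y$. The result is a Markov chain with time-dependent kernels $\tilde P_k$. By the chain rule,
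$$\sum_{k<w}\tilde{\mathbb E}\,D_{\rm KL}\big(\tilde P_k(z_k,\cdot)\,\|\,P_\pi(z_k,\cdot)\big)=-\log P_\pi^w(x,y)\le\log N(w).$$
By Pinsker's inequality and Cauchy–Schwarz, the corresponding sum of total variation distances is at most $\sqrt{w\log N(w)/2}$.

The agent simulates the conditioned chain as follows. At $z_k$ it plays $\pi(z_k)$ and lands at some $z'$. It then draws $z_{k+1}$, given $z'$, from a maximal coupling of $P_\pi(z_k,\cdot)$ and $\tilde P_k(z_k,\cdot)$. If $z_{k+1}\ne z'$, it travels to $z_{k+1}$. Both states are successors of $z_k$, so this correction takes expected time at most $2L$.

The leg ends at $y$. It consists of $w$ steps that follow $\pi$ inside $B(x,w)$, and at most $2L\sqrt{w\log N(w)/2}\le\eta w$ correction steps in expectation.

*Case 1: $c\ge w$ and $\gamma^w\ge1/2$.* Let $n=\lceil c/w\rceil\le2c/w$, $x_0=s$ and $x_{j+1}=y(x_j)$. Take $U=\bigcup_{j<n}B(x_j,w)$. Run the $n$ legs in order and stop at time $c$. Leg $j$ starts no earlier than time $jw$, so the expected discounted number of off-plan steps is at most
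$$\eta w\,\frac{1-\gamma^{nw}}{1-\gamma^w}\le\eta w\,\frac{2(1-\gamma^c)}{(1-\gamma)w/2}=4\eta\sum_{k<c}\gamma^k.$$

*Case 2: otherwise.* Take $U=B(s,w')$ with $w'=w\lceil\log_2(1/\eta)\rceil$, and follow $\pi$. If $c<w$, the error is zero. If $\gamma^w<1/2$, it is at most $\gamma^{w'}\le\eta$. ∎

To prove Theorem 2, encode a plan at $s$ by listing its states in breadth-first order. For each state, record its action and which of its successors lie in $U$. This takes at most $m(\Delta+\lceil\log_2|A|\rceil)$ bits. Let $\Psi(s,g)$ be a policy of least error for the plan encoded by $g$, and define it arbitrarily on other strings. This does not depend on the task.

Given a task, the higher level always sends the plan that Lemma 7 provides for $\pi^*$ at the current state. Every block has error at most $4\eta$. By Lemma 6, the loss is at most $16L\eta=\epsilon$. ∎

## B Proof of Theorem 3

Fix an interface with finitely many goals and a threshold $m\ge1$, unrelated to (1). For a block started at $s$ with goal $g$, put
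$$\mu_{s,g}(x,a)=\sum_{k<c}\gamma^k\Pr(s_k=x,a_k=a)\Big/\sum_{k<c}\gamma^k.$$
Call $x$ *light* for $(s,g)$ if $\mu_{s,g}(x)\le1/m$, and *heavy* otherwise. There are at most $m$ heavy states. Let $\ell(s,g)$ be the total mass of the light states.

The higher level faces a finite discounted MDP, so it has an optimal policy of the form $s\mapsto g(s)$. In this appendix, *hierarchical policy* means a policy of this form. Let $\rho$ be the law of $s_{c\lfloor T/c\rfloor}$. Then
$$\mu^\pi=\sum_s\rho(s)\,\mu_{s,g(s)},$$
and we define the *light mass* of the policy as $\bar\ell=\sum_s\rho(s)\,\ell(s,g(s))$.

### B.1 Forced light mass requires long goals

**Lemma 8.** *For $\theta,\epsilon_1\in(0,1]$ there are $\epsilon_2,C_1,C_2>0$, depending only on $\theta,\epsilon_1,\kappa,L,|A|$, with the following property. Suppose that $|G|\le2^b$ and $\mathrm{SubOpt}(\Psi)\le\epsilon_2$. Suppose also that, for some initial state $o$ and task $R_0$, every hierarchical policy $\pi$ with $J_{R_0}(\pi)\ge J_{R_0}^*-\epsilon_1$ has $\bar\ell\ge\theta$. Then*
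$$b\ge m/C_1-\log_2N(\lceil C_2H\rceil)-1.$$

*Proof.* Set
$$q=\min\Big\{\frac{\kappa\epsilon_1}{9L},\frac1{|A|}\Big\},\quad\lambda=\frac{20L}{\kappa\theta},\quad\epsilon_2=\frac{Lq}{\kappa(1+\lambda)},\quad r=\Big\lceil H\log\frac4\theta\Big\rceil.$$
Independently at each state, with probability $q|A|$, mark one uniformly random action. Let $Z(x,a)$ indicate a mark, so that $\mathbb EZ(x,a)=q$. We will use the reward $R=R_0-\lambda Z$.

*A flat policy avoids the marks.* Let $\pi_0$ be deterministic, stationary and optimal for $R_0$, and fix an action $a'(x)\ne\pi_0(x)$ at each state. Let $D=\{x:Z(x,\pi_0(x))=1\}$. Let $\pi_D$ play $a'$ on $D$ and $\pi_0$ elsewhere. It never plays a marked action.

For a deterministic stationary $\pi$ and a state $x$, put $F(y)=\mathbb E_y\gamma^{\tau_x}$, where $\tau_x\ge0$ is the hitting time of $x$. Decomposing at the visits to $x$ gives
$$\mu^\pi(x)=\frac{(1-\gamma)F(o)}{\sum_yP(y|x,\pi(x))\,(1-\gamma F(y))}.$$
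The function $F$ does not depend on $\pi(x)$. By the noise assumption, changing $\pi(x)$ therefore changes $\mu^\pi(x)$ by a factor of at most $1/\kappa$. Hence
$$\mathbb E\,\mu^{\pi_D}(D)=q\sum_x\mathbb E\,\mu^{\pi_{D\cup\{x\}}}(x)\le\frac q\kappa\sum_x\mathbb E\,\mu^{\pi_D}(x)=\frac q\kappa.$$
By Markov's inequality and Lemma 6, with probability at least $1/2$,
$$J_R^*\ge J_{R_0}(\pi_D)\ge J_{R_0}^*-8Lq/\kappa.\tag{3}$$

*The lower level does not avoid them.* Fix $(s,g)$. The light states contribute to $\langle\mu_{s,g},Z\rangle$ independent terms in $[0,1/m]$, with total mean $q\,\ell(s,g)\le q$. By Chernoff's bound, the inequality
$$\langle\mu_{s,g},Z\rangle\ge q\,(\ell(s,g)-\theta/4)\tag{4}$$
fails with probability at most $e^{-mq\theta^2/32}$.

Suppose that $2^bN(r)e^{-mq\theta^2/32}<1/2$. Then some $Z$ satisfies (3), and satisfies (4) for all $g$ and all $s\in B(o,r)$. Fix this $Z$. Since $R/(1+\lambda)$ is a task, some hierarchical policy $\pi$ has
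$$J_{R_0}(\pi)-\lambda\langle\mu^\pi,Z\rangle\ge J_R^*-(1+\lambda)\epsilon_2\ge J_{R_0}^*-9Lq/\kappa.$$
This has two consequences. First, $\lambda\langle\mu^\pi,Z\rangle\le9Lq/\kappa$. Second, $J_{R_0}(\pi)\ge J_{R_0}^*-\epsilon_1$, so $\bar\ell\ge\theta$.

The mass of $\rho$ outside $B(o,r)$ is at most $\gamma^r\le\theta/4$. Averaging (4) over $\rho$ now gives $\lambda\langle\mu^\pi,Z\rangle\ge\lambda q\theta/2=10Lq/\kappa$, a contradiction. So $2^bN(r)e^{-mq\theta^2/32}\ge1/2$, which is the claim. ∎

### B.2 Distance and entropy force light mass

**Lemma 9.** *If $H\ge2c$, every hierarchical policy satisfies*
$$\frac{\mathbb E\,\mathrm{dist}(o,s_T)}H\le\frac cH+\frac mc+2\bar\ell,\tag{5}$$
$$\frac{\mathrm{Ent}(s_T)}H\le\frac{1+\log H+c\log\Delta}H+\frac{\log(c\Delta(m+1))}c+2\bar\ell\log\Delta.\tag{6}$$

*Proof.* Consider one block $s_0,\dots,s_c$ with fixed start and light mass $\ell$. Let $\Lambda$ be the number of $k<c$ for which $s_k$ is light. Since $\gamma^c\ge1/2$, we have $\mathbb E\Lambda\le2c\ell$.

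The distance from $s_0$ to $s_c$ is at most the number of distinct states among $s_0,\dots,s_{c-1}$. Its mean is therefore at most $m+2c\ell$.

Let $k^*$ be the last $k<c$ with $s_k$ heavy, or $0$ if there is none. Then $c-k^*\le1+\Lambda$, and $s_{k^*}$ takes at most $m+1$ values. Given $k^*$ and $s_{k^*}$, the state $s_c$ takes at most $\Delta^{c-k^*}$ values. So
$$\mathrm{Ent}(s_c)\le\log c+\log(m+1)+(1+2c\ell)\log\Delta.$$

Now sum over blocks. Block $j$ is completed by time $T$ with probability $\gamma^{(j+1)c}$, and for any $\phi\ge0$,
$$\sum_{j\ge0}\gamma^{(j+1)c}\,\mathbb E\phi(s_{jc})=\frac{\gamma^c}{1-\gamma^c}\,\mathbb E_\rho\phi\le\frac Hc\,\mathbb E_\rho\phi.$$
The unfinished block adds at most $c$ to the distance and at most $c\log\Delta$ to the entropy. The triangle inequality gives (5). The chain rule, with $\mathrm{Ent}(T)\le1+\log H$, gives (6). ∎

For $u:S\to\mathbb R$, write $\nabla u(s,a)=\gamma\,(\mathbb E[u(s')\mid s,a]-u(s))$. Telescoping gives, for every policy,
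$$H\,\langle\mu^\pi,\nabla u\rangle=\mathbb E\,u(s_T)-u(o).\tag{7}$$

### B.3 Part (a)

Let $H=8Lc$ and $m=c/(8L)$. Since $N$ is unbounded and degrees are bounded, the class contains pairs of states $o,z$ at arbitrarily large distance. Put $u=-\delta(\cdot,z)$ and $R_0=\nabla u/L$, which is a task.

The fastest policy for reaching $z$ earns $\gamma/L$ per step until it arrives. So $J_{R_0}^*\ge1/(2L)$ if $z$ is far enough from $o$. On the other hand, $u(x)-u(o)\le L\cdot\mathrm{dist}(o,x)$. By (7) and (5), every hierarchical policy has
$$J_{R_0}(\pi)\le\frac1{4L}+2\bar\ell.$$
Lemma 8 therefore applies with $\epsilon_1=1/(8L)$ and $\theta=1/(16L)$. Since $\alpha=0$, it gives $b\ge c/(8LC_1)-o(c)$. ∎

### B.4 Part (b)

Fix $\beta'\in(\beta,h)$. Put $\zeta=h-\beta'$, $m=e^{\beta'c}$ and $K=4\log\Delta/\zeta$. Since $h\le\log\Delta$, we have $K\ge4$.

*A policy of high entropy.* Let $n=\lceil K'H\rceil$ for a constant $K'$. Choose $\mathcal M$, $o$ and a deterministic stationary $\pi_1$ with $\mathrm{Ent}(s_n)\ge hn-1$. Uniformly over $t\le n$,
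$$\mathrm{Ent}(s_t)\ge\mathrm{Ent}(s_n)-h_{n-t}\ge ht-o(n).$$
Hence, as $H\to\infty$,
$$\mathrm{Ent}(s_T)\ge\sum_{t\le n}(1-\gamma)\gamma^t\,\mathrm{Ent}(s_t)\ge hH\big(1-(K'+1)e^{-K'}-o(1)\big).$$
Taking $K'$ and then $c$ large, we get $\mathrm{Ent}_{\pi_1}(s_T)\ge(h-\zeta/8)H$.

*A task that forces high entropy.* Let $u(x)=-\log\mu^{\pi_1}(x)$. If $s\to s'$, then $\mu^{\pi_1}(s')\ge\gamma\kappa\,\mu^{\pi_1}(s)$, and a path of length at most $L$ leads back from $s'$ to $s$. So $|u(s')-u(s)|\le L\log(2/\kappa)$. With $C_0=(L+1)\log(2/\kappa)$, the following is a task:
$$R_0(s,a)=\frac1{C_0}\Big(\nabla u(s,a)-\log(1/\kappa)\,\mathbf 1\{a\ne\pi_1(s)\}\Big).$$

Let $\pi$ be any policy. Writing $D_{\rm KL}$ for the divergence between state marginals,
$$\mathbb E_\pi u(s_T)=\mathrm{Ent}_\pi(s_T)+D_{\rm KL}(\mu^\pi\|\mu^{\pi_1}).$$
The transition laws of two actions at the same state have divergence at most $\log(1/\kappa)$. Data processing from $(T,s_0,\dots,s_T)$, the chain rule and convexity therefore give
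$$D_{\rm KL}(\mu^\pi\|\mu^{\pi_1})\le\log(1/\kappa)\sum_t\gamma^t\Pr\nolimits_\pi(a_t\ne\pi_1(s_t)).$$
Together with (7), this shows $C_0HJ_{R_0}(\pi)+u(o)\le\mathrm{Ent}_\pi(s_T)$, with equality for $\pi_1$.

Let $\epsilon_1=\zeta/(4C_0)$. Every policy within $\epsilon_1$ of optimal for $R_0$ then has $\mathrm{Ent}(s_T)/H\ge h-3\zeta/8$. For large $c$ and $H\ge Kc$, the right side of (6) is at most $\beta'+3\zeta/8+2\bar\ell\log\Delta$. So every such hierarchical policy has $\bar\ell\ge\zeta/(8\log\Delta)$.

Since $N(r)\le(\Delta+1)^r$, Lemma 8 gives $b\ge e^{\beta'c}/C_1-O(H)$. For $H\le e^{\beta c/2}$ and large $c$, this exceeds $e^{\beta c}$. ∎

### B.5 Part (c)

Choose $w$ and $\beta'$ with $h_w/w<\beta'<\beta$. Run a deterministic stationary optimal policy $\pi^*$ from $s$, and let
$$\xi_i=-\log P_{\pi^*}^w(s_{iw},s_{(i+1)w})\in[0,w\log(1/\kappa)].$$
Given the past, $\xi_i$ has mean at most $h_w$. By Azuma's inequality, $\sum_{i<j}\xi_i\le\beta'c$ with probability $1-o(1)$, uniformly over $j\le c/w$, environments, tasks and starting states. On this event $s_{jw}$ lies in
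$$U_j=\{x:P_{\pi^*}^{jw}(s,x)\ge e^{-\beta'c}\}.$$

Let $U$ be the union of the balls $B(x,w)$ over $x\in U_j$ and $j\le c/w$. Then $|U|\le(c+1)N(w)e^{\beta'c}$, and each $s_k$ with $k<c$ lies in $U$ with probability $1-o(1)$.

Let a goal list the states of $U$ and their actions, naming each state by a path from $s$ in $O(c)$ bits. Let the lower level minimize the error as in Appendix A. This error is $o(1)$, so Lemma 6 completes the proof. ∎

## C Proof of Theorem 4

Since $h_n\le\log N(n)$, we have $h\le\alpha$. Suppose now that $\alpha>0$. Put $\chi=\log(\Delta+1)$, and fix an integer $k$ with
$$\frac{2L}k\le\frac\alpha{4\chi},\qquad 4L\sum_{j\ge k}j\,e^{-j/(2L^2)}\le\frac\alpha{4\chi}.\tag{8}$$
Let $r\ge4k\chi/\alpha$ be an integer. Choose $\mathcal M$ and $o$ with $|B(o,r)|\ge e^{\alpha r}$, and let $\upsilon$ be uniform on this ball.

**Step 1: a randomized policy that spreads out.** Minimize $\sum_{s,a}q(s,a)$ over $q\ge0$, subject to
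$$\sum_aq(x,a)+\upsilon(x)=\mathbf 1\{x=o\}+\sum_{s,a}q(s,a)P(x|s,a)\quad\text{for all }x.$$
Drawing a target from $\upsilon$ and traveling to it gives expected visit counts that are feasible, with total at most $Lr$. Let $q$ be optimal.

By linear programming duality, there is $W:S\to\mathbb R$ with
$$W(s)\le1+\mathbb E[W(s')\mid s,a],$$
with equality when $q(s,a)>0$. Optional stopping gives $W(s)-W(s')\le\delta(s,s')$. So $W$ changes by at most $L$ along any transition.

Let $n(x)=\sum_aq(x,a)+\upsilon(x)$ and $\sigma(x)=\sum_aq(x,a)/n(x)$, with $0/0=0$. Let $\bar\pi(a|x)\propto q(x,a)$, chosen arbitrarily where $\sigma(x)=0$.

For any stationary policy $\pi$, define a *stopped chain* $(X_t)$. At $x$, it takes a $\pi$-step with probability $\sigma(x)$. Otherwise it moves to an absorbing copy $x^\dagger$ and outputs $Y=x$. We use the following notation:

- $p_\pi$ is the kernel of this chain, and $Q_\pi(x,y)=\sigma(x)P_\pi(x,y)$ is its restriction to $S$;
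- $\Gamma_\pi=(I-Q_\pi)^{-1}$ counts expected visits;
- $K_\pi(y)$ is the law of $Y$ when the chain starts at $y$;
- $\tau$ is the number of $\pi$-steps taken before stopping.

Since $\sigma(o)<1$ and $P_\pi$ is irreducible, $Q_\pi$ has spectral radius below one. In particular $\det(I-Q_\pi)>0$.

Bars denote quantities for $\bar\pi$. The constraints on $q$ say that $\bar\Gamma(o,\cdot)=n$. So $\bar K(o)=\upsilon$ and
$$\sum_x\bar\Gamma(o,x)=\bar{\mathbb E}\tau+1\le Lr+1\le2Lr.$$

Where $\sigma(x)>0$, a $\bar\pi$-step changes $W$ by an amount in $[-L,L]$ with mean $-1$. Hoeffding's lemma gives $\bar Q\,e^{W/L^2}\le e^{-1/(2L^2)}e^{W/L^2}$. Iterating,
$$\bar Q^j(x,x)\le e^{-j/(2L^2)}.\tag{9}$$

**Step 2: entropy and diverging futures.** Let $I_\pi(x)$ be the mutual information between $X_k$ and $Y$ for the chain started at $x$. For the chain started at $o$, put $e_t=\mathrm{Ent}(Y|X_t)$. Then $e_t\to0$, and
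$$\sum_x\Gamma_\pi(o,x)I_\pi(x)=\sum_{t\ge0}(e_t-e_{t+k})=\sum_{t<k}e_t.$$
The variable $X_t$ takes at most $e^{t\chi}$ values, so
$$k\,\mathrm{Ent}_\pi(Y)-k^2\chi\le\sum_x\Gamma_\pi(o,x)I_\pi(x)\le k\,\mathrm{Ent}_\pi(Y).\tag{10}$$

Define
$$v_\pi(x)=\mathbb E\,D_{\rm TV}\big(K_\pi(y),K_\pi(y')\big),$$
where $y,y'$ are drawn independently from $\bar p^{\,k}(x,\cdot)$, whatever $\pi$ is. The noise assumption gives $p_\pi^k\ge\kappa^k\bar p^{\,k}$ entrywise. By Pinsker's inequality, Jensen's inequality and the triangle inequality,
$$I_\pi(x)=\sum_yp_\pi^k(x,y)\,D_{\rm KL}\big(K_\pi(y)\|K_\pi(x)\big)\ge\tfrac12\kappa^k\,v_\pi(x)^2.\tag{11}$$

For $\bar\pi$ we also need a bound in the other direction. Two laws on $e^{k\chi}$ points at total variation distance $t$ have entropies within $tk\chi+\log2$, by maximal coupling and Fano's inequality. Apply this to the law of $X_k$ and its conditional law given $Y$, and average over $Y$. The average distance equals $\mathbb E_y\,D_{\rm TV}(\bar K(y),\bar K(x))$, which is at most $\bar v(x)$ by convexity. So
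$$\bar I(x)\le k\chi\,\bar v(x)+\log2.$$
Since $\mathrm{Ent}(\upsilon)\ge\alpha r$, inequalities (10) and (8) give
$$\sum_x\bar\Gamma(o,x)\,\bar v(x)\ge\frac{\alpha r}\chi-k-\frac{2Lr}k\ge\frac{\alpha r}{2\chi}.\tag{12}$$

**Step 3: removing the randomization.** Give each deterministic stationary policy $\pi$ the weight
$$\nu(\pi)=\frac{\det(I-Q_\pi)}{\det(I-\bar Q)}\prod_x\bar\pi(\pi(x)|x).$$
Under the product weights alone, the rows of $Q_\pi$ are independent and their means are the rows of $\bar Q$. This gives an averaging rule:

> If $\det(I-Q)\,\Phi(Q)$ is affine in each row of $Q$ separately, then $\sum_\pi\nu(\pi)\Phi(Q_\pi)=\Phi(\bar Q)$.

Taking $\Phi=1$ shows that $\nu$ is a probability distribution.

Let $\omega=(\omega_0,\dots,\omega_j)$ be a self-avoiding path in $S$ with $\omega_0=o$. Let $\psi_\pi(\omega)$ be the expected number of times $t\le\tau$ at which the chronological loop erasure of $X_0,\dots,X_t$ equals $\omega$. Summing over paths that end at $x$ gives $\Gamma_\pi(o,x)$.

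A trajectory with loop erasure $\omega$ decomposes uniquely into the edges of $\omega$ and, for each $i$, a loop at $\omega_i$ that avoids $\omega_0,\dots,\omega_{i-1}$. By Cramer's rule, the total weight of the loops at $\omega_i$ is a ratio of principal minors of $I-Q_\pi$. These ratios telescope to
$$\psi_\pi(\omega)=\frac{\det(I-Q_\pi)_{S\setminus\omega}}{\det(I-Q_\pi)}\prod_{i<j}Q_\pi(\omega_i,\omega_{i+1}).$$

Let $K_\pi^\omega(y)(z)$ be the probability that the chain started at $y$ outputs $z$ without visiting $\omega$. For $y,z\in S\setminus\omega$, this is $1-\sigma(z)$ times the $(y,z)$ entry of the inverse of $(I-Q_\pi)_{S\setminus\omega}$. In all other cases it does not depend on $\pi$.

In the first case, $\det(I-Q_\pi)\,\psi_\pi(\omega)\,K_\pi^\omega(y)(z)$ is a constant times a product of entries from distinct rows in $\omega$, times a minor that uses only rows outside $\omega$. The same is true of $\det(I-Q_\pi)\,\psi_\pi(\omega)$. The averaging rule therefore gives
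$$\mathbb E_\nu\,\psi_\pi(\omega)=\bar\psi(\omega),\qquad\mathbb E_\nu\big[\psi_\pi(\omega)K_\pi^\omega(y)\big]=\bar\psi(\omega)\bar K^\omega(y).\tag{13}$$

Suppose that $\bar\psi(\omega)>0$ and that $\omega$ ends at $x$. Let $\nu_\omega(\pi)=\nu(\pi)\psi_\pi(\omega)/\bar\psi(\omega)$. By (13), the probability vectors $\mathbb E_{\nu_\omega}K_\pi(y)$ and $\bar K(y)$ both dominate $\bar K^\omega(y)$. Their total variation distance is thus at most the probability that the $\bar\pi$-chain from $y$ visits $\omega$. By convexity and the triangle inequality,
$$\mathbb E_{\nu_\omega}v_\pi(x)\ge\bar v(x)-2\,\mathrm{ret}(\omega),\tag{14}$$
where $\mathrm{ret}(\omega)$ is the probability that the $\bar\pi$-chain from $x$ visits $\omega$ at some time $\ge k$.

The sum $\sum_\omega\bar\psi(\omega)\,\mathrm{ret}(\omega)$ is at most the expected number of times $t$ for which $X_{t'}=X_{t''}\in S$ for some $t'\le t$ and $t''\ge t+k$. A pair with $t''-t'=j$ accounts for at most $j$ such times. By (9) and (8),
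$$2\sum_\omega\bar\psi(\omega)\,\mathrm{ret}(\omega)\le4Lr\sum_{j\ge k}j\,e^{-j/(2L^2)}\le\frac{\alpha r}{4\chi}.$$
Multiply (14) by $\bar\psi(\omega)$, sum over $\omega$, and use (12):
$$\mathbb E_\nu\sum_x\Gamma_\pi(o,x)\,v_\pi(x)\ge\frac{\alpha r}{4\chi}.$$
By (13), $\mathbb E_\nu\Gamma_\pi(o,\cdot)=\bar\Gamma(o,\cdot)$, which has total mass at most $2Lr$. Cauchy–Schwarz, (11) and (10) now give
$$\mathbb E_\nu\,\mathrm{Ent}_\pi(Y)\ge\frac{\kappa^k\alpha^2}{64\,kL\chi^2}\,r.\tag{15}$$

**Step 4: removing the stopping rule.** Fix $w\ge1$ and a deterministic $\pi$. Realize the stopped chain by running the ordinary chain $(s_t)$ and tossing a stopping coin at each state. Let $\xi_j=-\log P_\pi^w(s_{jw},s_{(j+1)w})\ge0$.

The output $Y$ is determined by $\tau$, the states $s_w,s_{2w},\dots$ up to time $\tau$, and fewer than $w$ further steps. Encode these using the law of $\tau$, the kernel $P_\pi^w$, and uniform successor indices. Gibbs' inequality gives
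$$\mathrm{Ent}_\pi(Y)\le\mathrm{Ent}(\tau)+\mathbb E\sum_{j\ge0}\mathbf 1\{\tau>jw\}\,\xi_j+w\log\Delta.$$
The event $\{\tau>jw\}$ is decided at time $jw$, so the middle term is at most $h_w(1+\mathbb E\tau/w)$. Also $\mathrm{Ent}(\tau)\le1+\log(1+\mathbb E\tau)$.

The $\nu$-average of $\mathbb E_\pi\tau$ is $\bar{\mathbb E}\tau\le Lr$. Hence
$$\mathbb E_\nu\,\mathrm{Ent}_\pi(Y)\le1+\log(1+Lr)+h_w(1+Lr/w)+w\log\Delta.$$
Compare this with (15), divide by $r$, and let first $r$ and then $w$ tend to infinity. We obtain
$$h\ge\frac{\kappa^k\alpha^2}{64\,kL^2\chi^2}>0.\qquad∎$$

## D Proof of Theorem 5

**Part (a).** We use two results from compressed sensing.

1. For all $m,n\ge1$ there is $F\in\{\pm1\}^{d\times n}$, with $d\le Cm\log(en)$, such that $\|Fv\|^2/(d\|v\|^2)\in[3/4,5/4]$ for every nonzero $v$ with at most $2m$ nonzero entries. A random sign matrix works (Baraniuk et al., 2008).
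2. For such an $F$, every $v\in\ker F$ and every index set $I$ with $|I|\le m$ satisfy $\|v_I\|_1\le\frac{\sqrt2}3\|v_{I^c}\|_1$ (Candès, 2008, Lemma 2.2).

By the second result, the functional $v_{I^c}\mapsto-\sum_{i\in I}v_i$ is well defined on $\{v_{I^c}:v\in\ker F\}$ and has norm at most $1/2$ with respect to $\ell_1$. By Hahn–Banach, it is represented by some $y$ with $\|y\|_\infty\le1/2$. The vector $(\mathbf 1_I,y)$ is orthogonal to $\ker F$, so it lies in the row space of $F$. Thus for every $I$ with $|I|\le m$ there is $g\in\mathbb R^d$ such that the columns $F_i$ satisfy
$$\langle g,F_i\rangle=1\ \ (i\in I),\qquad|\langle g,F_i\rangle|\le\tfrac12\ \ (i\notin I).\tag{16}$$

Two states in a common ball $B(s,c)$ are within distance $(L+1)c$ of each other in both directions. A greedy coloring with $N((L+1)c)$ colors therefore makes the colors distinct within every such ball. Index the columns of $F$ by color–action pairs, and let $f(x,a)$ be the column for $(\mathrm{color}(x),a)$.

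Given a task and a state $s$, take the plan from Lemma 7 for $\pi^*$. Let $I$ index its state–action pairs in $B(s,c)$, and send the goal $g$ from (16). Since $\|f\|^2=d$ is constant, (2) minimizes the expected discounted sum of $1-\langle g,f(x,a)\rangle$. Inside $B(s,c)$, this cost is zero on the plan and lies in $[1/2,3/2]$ off it. So the error of $\Psi_f(s,g)$ is at most three times the least possible error, and hence at most $12\eta$. Lemma 6 bounds the loss by $48L\eta=3\epsilon$.

**Part (b).** After dropping the term $\|g\|^2$, the reward in (2) is affine in $g$. Fix a starting state $s$ and the decision rules used after step $k$. The action values at step $k$ are then affine in $g$. So the rule at step $k$, on $B(s,k)$, is determined by the signs of at most $n=N(c)|A|^2$ affine functions.

Any $n$ affine functions on $\mathbb R^d$ have at most $(2n+1)^d$ sign patterns. By backward induction, $\Psi_f(s,\cdot)$ takes at most $(2n+1)^{dc}$ values. Renumbering these separately at each state gives an interface with the same sub-optimality and $O(dc^2)$ bits.

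Apply Theorem 3(b) with some $\beta'\in(\beta,h)$. It gives an environment in which $d=\Omega(e^{\beta'c}/c^2)$, and this exceeds $e^{\beta c}$ for large $c$. ∎
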